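\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\ASAGA}{\textsc{Asaga}}
\newcommand{\SAGA}{\textsc{Saga}}
\newcommand{\SGD}{\textsc{Sgd}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ei}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Tser}{T_{\mathrm{ser}}}
\newcommand{\Tcon}{T_{\mathrm{con}}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{asm}{Assumption}

\title{\ASAGA\ versus Tuned \SAGA:\\ A Tight Slowdown Bound for Quadratic Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear speedup of \ASAGA, the lock-free parallel version of \SAGA, is a comparison between two worst-case bounds. We show that it can fail, already for two cores, when both methods run on the same problem and each uses its best constant step size. Our results concern asymptotic mean-square rates on sums of $n$ convex quadratics, under adversarial scheduling with overlap $1\le\tau\le n/10$. For large even $n$ and condition number at least $n^{3/2}$, the largest factor by which the analyzed form of \ASAGA\ needs more iterations than its serial counterpart is $\Theta(\sqrt n+\tau n^{1/4})$. The first term is attained by two cores in very high dimension, and the second in dimension at most $n+1$. The implemented form, which samples before it reads, can lose a factor $\Omega(\tau\sqrt n)$. With consistent reads and dense data, the analyzed form loses only $O(\tau)$. The proofs determine, up to constants, the tuned rate of \SAGA\ on every dense quadratic problem.
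\end{abstract}

\section{Introduction}
Our subject is the parallel minimization of an average
\begin{equation}\label{eq:problem}
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\R^d,
\end{equation}
of convex $L$-smooth functions, where $f$ is $\mu$-strongly convex and $\kappa:=L/\mu$. \SAGA\ \citep{saga} reduces the error by a constant factor every $O(n+\kappa)$ iterations. \citet{asaga} introduced a lock-free version, \ASAGA, and proved the same bound for it whenever the overlap $\tau$ between iterations is $O(n)$ and $O(\Delta^{-1/2}\max\{1,n/\kappa\})$, where $\Delta\le1$ measures sparsity. These conditions always allow $\tau=1$, the overlap of two cores that take turns.

As those authors point out, their speedup statement compares upper bounds. Their experiments make a stronger comparison: the problem is fixed and the step size is tuned for each run. On one dataset the tuned step exceeds $1/L$, which is outside the range of the theory, and they observe that the best step changes little with the number of cores. We ask how much of this stronger comparison can be proved. On a given problem, how much slower than tuned \SAGA\ can tuned \ASAGA\ be?

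One might expect the loss in iterations to be $O(\tau)$, so that extra cores are at worst useless. We show that the loss can be polynomial in $n$ even for $\tau=1$, and we find its exact order on quadratics.

\paragraph{Contributions.}
All results are for quadratic $f_i$, constant step sizes and asymptotic mean-square rates. In Section~\ref{sec:serial} we bound the rate of serial Sparse \SAGA\ on each individual problem, over all step sizes. The bound is tight for dense problems. In Section~\ref{sec:async} we consider adversarial schedules with $1\le\tau\le n/10$. For even $n\ge10^4$ and $\kappa\ge100n$, we show that the worst slowdown of the analyzed form of \ASAGA\ is
\begin{equation}\label{eq:s}
\Theta\big(s+\tau\sqrt s\big),\qquad\text{where } s:=\min\{\kappa/n,\sqrt n\}.
\end{equation}
In the same range we prove a lower bound $\Omega(\tau s)$ for the implemented form. We also show that consistent reads limit the slowdown of the analyzed form to $O(\tau)$ on dense problems. Section~\ref{sec:examples} describes the two examples behind the lower bounds.

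\paragraph{Related Work.}
Asynchronous variance reduction was analyzed by \citet{reddi} with consistent reads, and by \citet{mania}, \citet{asaga,jmlr} and \citet{zhou} without them. These works measure speedup against a worst-case serial bound. \citet{stich} sharpen the speedup conditions for \SGD. Our upper bounds combine their treatment of the delay term, which goes back to \citet{karimireddy}, with the bound on the gradient table of \citet[Lemma~2]{asaga}. \citet{zhou} stress that analyses in this line sample after reading, whereas implementations sample first.

The lower bounds of \citet{arjevani} and \citet{alistarh} give slowdowns linear in the delay. Closest to our work, \citet{cheung} use inconsistent reads to stall coordinate descent once the overlap passes a threshold. Our first schedule borrows their idea of hiding updates according to sign. The role of signs in asynchronous divergence goes back to \citet{chazan}. Our second schedule feeds transient growth back into itself, a mechanism known from fluid dynamics \citep{trefethen}.

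The constant $\Lambda$ used below is due to \citet{defossez} for least squares. \citet{mulayoff} proved that $2/\Lambda$ is the exact mean-square stability threshold of \SGD\ on quadratics. We need a counterpart for \SAGA, whose table could conceivably stabilize much larger steps.

\paragraph{Notation.}
We write $\E$ for expectation and $\Ei Y_i:=\frac1n\sum_iY_i$ for an average over the index. We assume $n\ge2$ and put $\beta:=1-1/n$. Coordinate $v$ of $x$ is $[x]_v$, and $\one$ is the all-ones vector. The Hessian of $f_i$ is $H_i\succeq0$, and
\[
H:=\Ei H_i,\qquad L:=\max_i\|H_i\|,\qquad \ell:=\|H\|,\qquad \mu:=\lambda_{\min}(H)>0 .
\]
Constants in $O$, $\Omega$ and $\Theta$ are absolute.

\section{Tuned Sparse \SAGA}\label{sec:serial}

\paragraph{The Algorithm.}
Let $S_i$ be the set of coordinates on which $f_i'$ is not identically zero, and let $p_v\ge1/n$ be the fraction of indices $i$ with $v\in S_i$. Let $D_i$ be diagonal, with entries $1/p_v$ on $S_i$ and zero elsewhere. Sparse \SAGA\ \citep{asaga} stores vectors $\alpha_i$ supported on $S_i$, with mean $\bar\alpha$. It draws $i$ uniformly and sets
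\begin{equation}\label{eq:saga}
x^+=x-\gamma\big(f_i'(x)-\alpha_i+D_i\bar\alpha\big),\qquad \alpha_i^+=f_i'(x).
\end{equation}
Note that $\Ei D_i=I$. We call a problem \emph{dense} if every $S_i$ contains all coordinates; then $D_i=I$ and \eqref{eq:saga} is \SAGA. Subtracting the minimizer $x^*$ from $x$, and $f_i'(x^*)$ from $\alpha_i$, leaves the update directions of all algorithms in this paper unchanged. We therefore take $x^*=0$ and $f_i'(x)=H_ix$.

\begin{definition}[Time constant]\label{def:T}
Fix a problem, an algorithm and a class of schedules. Let $\hat x_t$ be the value of $x$ read by iteration $t$. We denote by $T(\gamma)\in[0,\infty]$ the infimum of those $T>0$ such that, with step size $\gamma$,
\[
\sup_t\,e^{t/T}\,\E\|\hat x_t\|^2<\infty
\]
for every initialization and every schedule in the class. The tuned time constant is $\inf_{\gamma>0}T(\gamma)$. For the serial method \eqref{eq:saga} we call it $\Tser$.
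\end{definition}

Thus $1/T$ plays the role of the rate factor of \citet{asaga}. Using $f(\hat x_t)-f(x^*)$ in place of $\|\hat x_t\|^2$ gives the same quantity.

\paragraph{Rate on a Given Problem.}
Define
\[
\Lambda:=\max_{Z=Z^\top\ne0}\frac{\Ei\tr(H_iZH_iZ)}{\tr(ZHZ)} .
\]
Clearly $\Lambda\le L$. For a unit vector $a$, the choice $Z=aa^\top$ gives $\Lambda\ge\Ei(a^\top H_ia)^2/\Ei\,a^\top H_ia\ge(\Ei(a^\top H_ia)^2)^{1/2}$. Hence
\begin{equation}\label{eq:Lambda}
\max\{\ell,\,L/\sqrt n\}\le\Lambda\le L .
\end{equation}

\begin{theorem}[Serial rate]\label{th:serial}
On every quadratic problem, Sparse \SAGA\ has $T(\gamma)=\infty$ for all $\gamma>27/\Lambda$, and
\[
\Tser\ge\max\Big\{n-1,\ \frac{\Lambda}{108\mu}\Big\}.
\]
If the problem is dense, then also $\Tser\le\max\{4n,\,1024\Lambda/\mu\}$, so that $\Tser=\Theta(n+\Lambda/\mu)$.
\end{theorem}

By \eqref{eq:Lambda}, a stable step is at most of order $\sqrt n/L$. The examples of Section~\ref{sec:examples} attain this order.

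\section{Tuned Asynchronous \SAGA}\label{sec:async}

\subsection{Analysis setup}
\citet{asaga} give two forms of \ASAGA. In both, each core repeats the steps below on shared memory, one coordinate at a time and without locks.

\paragraph{Algorithm 1 (analyzed form).}
Read $x$ and then the whole table, obtaining $\hat x$ and $(\hat\alpha_j)_j$. Draw $i$ and let $g=f_i'(\hat x)-\hat\alpha_i+D_i\frac1n\sum_j\hat\alpha_j$. For each $v\in S_i$, atomically add $-\gamma[g]_v$ to $[x]_v$, and overwrite $[\alpha_i]_v$ with $[f_i'(\hat x)]_v$.

\paragraph{Algorithm 2 (implemented form).}
Draw $i$. On $S_i$, read $x$, then $\alpha_i$, then a stored mean $\bar\alpha$. Let $\delta=f_i'(\hat x)-\hat\alpha_i$ and $g=\delta+D_i\bar\alpha$. For each $v\in S_i$, atomically add $-\gamma[g]_v$, $[\delta]_v$ and $[\delta]_v/n$ to $[x]_v$, $[\alpha_i]_v$ and $[\bar\alpha]_v$ respectively. We use this form only on dense problems, where it reads all of $x$.

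\medskip
We adopt their ``after read'' labels, which number the iterations in the order in which their reads end. In Algorithm~1 we regard $i_t$ as drawn at that moment.

\begin{asm}[Schedules with overlap $\tau$]\label{asm}
The interleaving of memory operations may depend on the problem, the step size and the past, but not on indices that have not yet been drawn. Iteration $t$ finishes before any iteration $r\ge t+\tau+1$ starts.
\end{asm}

This is the model of \citet{asaga}, whose labels were designed to allow timing that depends on the samples. The serial schedule is admissible for every $\tau$. Our upper bounds allow any order of the coordinates within a read or a write. In our lower bounds, every core visits them in increasing order.

Let $T_1(\tau)$ and $T_2(\tau)$ be the tuned time constants of Algorithms~1 and~2 under Assumption~\ref{asm}. We say that reads are \emph{consistent} if each $\hat x_t$ contains every update either entirely or not at all, and each $\hat\alpha_i^t$ is the initial vector or a vector written by a single iteration. Let $\Tcon(\tau)$ be the tuned time constant of Algorithm~1 over the schedules with this property.

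\subsection{Convergence and slowdown results}

\begin{theorem}[Upper bounds]\label{th:upper}
Let $\tau\le n/10$. On every quadratic problem,
\[
T_1(\tau)\le\max\Big\{4n,\ 256\,\frac{L+\tau\sqrt{L\ell}}{\mu}\Big\}.
\]
On every dense quadratic problem, $\Tcon(\tau)\le\max\{4n,\,1024(1+\tau)\Lambda/\mu\}=O\big((1+\tau)\Tser\big)$.
\end{theorem}

\begin{theorem}[Lower bounds]\label{th:lower}
Let $n\ge10^4$ be even, $\kappa\ge100n$ and $s=\min\{\kappa/n,\sqrt n\}$. There are two dense quadratic problems with $n$ terms, condition number $\kappa$ and $\Tser=O(\kappa/s)$ that have the following properties.
\begin{enumerate}
\item[(a)] The first has dimension at most $n+1$, and for all $1\le\tau\le n/10$,
\[
T_1(\tau)\ge\frac{\tau\kappa}{224\sqrt s},\qquad T_2(\tau)\ge\frac{\tau\kappa}{288}.
\]
\item[(b)] On the second, $T_1(1)\ge\kappa/400$, and the schedules that show this use at most two cores.
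\end{enumerate}
\end{theorem}

\begin{corollary}[Worst slowdown]\label{cor}
Let $n\ge10^4$ be even, $\kappa\ge100n$ and $1\le\tau\le n/10$. Over all quadratic problems with $n$ terms and condition number $\kappa$, in any dimension,
\[
\sup\frac{T_1(\tau)}{\Tser}=\Theta\big(s+\tau\sqrt s\big),\qquad \sup\frac{T_2(\tau)}{\Tser}=\Omega(\tau s).
\]
For $\kappa\ge n^{3/2}$, these are $\Theta(\sqrt n+\tau n^{1/4})$ and $\Omega(\tau\sqrt n)$.
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{th:lower} and $T_1(\tau)\ge T_1(1)$. By Theorem~\ref{th:serial} and \eqref{eq:Lambda}, every problem satisfies $n\le2\Tser$, $\ell/\mu\le108\Tser$ and $\kappa\le108s\Tser$. The last two give $\sqrt{L\ell}/\mu\le108\sqrt s\,\Tser$. Now apply Theorem~\ref{th:upper}.
\end{proof}

Suppose that $p=\tau+1$ cores perform $p$ times as many iterations per second as one core, and let $\kappa\ge n^{3/2}$. Under the worst schedule, the speedup of Algorithm~1 on the first problem is then $O(n^{-1/4})$ for every $2\le p\le n/10$. On the second problem, its speedup with two cores is $O(n^{-1/2})$.

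\paragraph{Comparison to related work.}
\begin{itemize}
\item Our results agree with Theorem~2 of \citet{asaga}. They show when its Corollary~3 can be read as a statement about each quadratic problem. For $\kappa=O(n)$ it can, because $\Tser\ge n-1$. When $n$ and $\kappa/n$ both grow it cannot, even for $\tau=1$.
\item The slowdowns of \citet{arjevani} and \citet{alistarh} are bounded when the delay is, and the construction of \citet{cheung} needs an overlap that grows with the dimension. Ours is unbounded at overlap one.
\item \citet{asaga} obtain bounds similar to those of \citet{reddi} without assuming consistent reads. On a fixed problem the assumption matters: in Theorem~\ref{th:lower}(b), $T_1(1)/\Tcon(1)=\Omega(s)$.
\item On the problem of Theorem~\ref{th:lower}(a), Theorem~\ref{th:upper} gives $T_1(\tau)=O(\kappa+\tau\kappa/\sqrt s)$. Hence $T_2(\tau)/T_1(\tau)=\Omega(\min\{\tau,\sqrt s\})$, and the two forms of \ASAGA\ can have polynomially different rates.
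\end{itemize}

\subsection{Proof outline}
\begin{itemize}
\item The difficulty in Theorem~\ref{th:serial} is that the table is correlated with the iterate and might cancel the gradient noise. In expectation, the table forgets its content by the factor $\beta$ per step. We remove it with a filter in time that does not increase energy. What remains is an inequality for the second moments of $x$ alone, close to the one for \SGD.
\item Both parts of Theorem~\ref{th:upper} come from one perturbed iterate argument. Steps of order $1/\Lambda$ call for a norm adapted to the problem. Omitting whole updates is harmless in any norm. Omitting some coordinates of an update can increase its adapted norm, so for inconsistent reads we use the standard norm.
\item Theorem~\ref{th:lower} shows that this loss is real. The scheduler reveals part of an update, chosen so that the part points in a direction to which the gradients are very sensitive. This rules out large steps. A direction of curvature $\mu$ makes small steps slow.
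\end{itemize}

\section{The two examples}\label{sec:examples}
Let $n,\kappa,s$ be as in Theorem~\ref{th:lower}, and put $\varepsilon:=s^{-1/2}$ and $\lambda:=\varepsilon^2$. In both examples $f_i(x)=\frac12x^\top H_ix$, $1\le L\le2$ and $\mu:=L/\kappa$. Therefore
\begin{equation}\label{eq:params}
\varepsilon\le\tfrac1{10},\qquad \tfrac1n\le\lambda^2,\qquad n\mu\le2\lambda .
\end{equation}

\subsection{A regularized least squares problem}\label{sec:A}
Let $m\le n$ be the least power of two above $n/2$. In the Sylvester--Hadamard matrix of order $m$, choose $n/2$ rows other than $\one$. Let $\sigma_1,\dots,\sigma_n\in\{\pm1\}^m$ be these rows and their negatives. On $\R^m\oplus\R$, set
\[
H_i:=(\lambda I+a_ia_i^\top)\oplus\mu,\qquad a_i:=(\sigma_i+\varepsilon\one)/\sqrt m .
\]
This problem is dense, with $L=1+2\lambda$ and $\lambda_{\min}(H)=\mu$.

An update along $a_i$ barely affects a typical other sample, since $\langle a_i,a_j\rangle=\varepsilon^2$. Its negative entries alone have an inner product of order $\varepsilon$ with $a_j$. If $j$ is known during the read, as in Algorithm~2, a suitable set of entries has an inner product of order one. These three scales correspond to the step sizes $s$, $\sqrt s$ and $1$.

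\subsection{A tree problem}\label{sec:B}
Fix an integer $M\ge1$, depending only on $s$, such that
\begin{equation}\label{eq:M}
\varepsilon\big(\tfrac12(1+\lambda)^{M/2}-1\big)\ge44M .
\end{equation}
Let $V$ have an orthonormal basis $(e_w)$ indexed by the words of length at most $M+1$ over $\{1,\dots,n-1\}$. The root $e_\emptyset$ corresponds to the empty word. We place $V$ inside $\R^d$ by the next lemma, and write $\Pi_V$ for the orthogonal projection onto it.

\begin{lemma}[Embedding]\label{lem:embed}
Every finite-dimensional Euclidean space is isometric to a subspace $V$ of some $\R^d$ with two properties.
\begin{enumerate}
\item[(i)] No coordinate vector lies in $V$ or in $V^\perp$.
\item[(ii)] For every $g\in V$ and every unit vector $e\in V$, there is a diagonal matrix $\Gamma$ with entries in $[-1,1]$ such that $\Pi_V\Gamma g=\frac1{11}\|g\|\,e$.
\end{enumerate}
\end{lemma}

For $j<n$, let $U_je_w:=e_{wj}$ if $w$ has length at most $M$, and $U_je_w:=0$ otherwise. On $V\oplus V^\perp$, set
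\[
H_j:=\big(\lambda I+(U_j+\varepsilon I)(U_j+\varepsilon I)^\top\big)\oplus0\quad(j<n),\qquad H_n:=0\oplus n\mu I .
\]
The problem is dense by (i). It has $1\le L\le\lambda+(1+\varepsilon)^2\le2$ and $\lambda_{\min}(H)=\mu$.

With a large step, an error at the root grows as it moves down the tree. In a stable serial run this growth ends, because the tree is finite. By (ii), a second core that sees only part of an update can send a constant fraction of that update back to the root.

\subsection{Serial rate of the examples}
In the first example let $\Pi_i:=\sigma_i\sigma_i^\top/m$. In the second let $\Pi_j:=U_jU_j^\top$ for $j<n$, the projection onto the words ending in $j$, and let $\Pi_n:=0$. Extend these matrices by zero to the second block. By \eqref{eq:params} and $(A+B)(A+B)^\top\preceq2AA^\top+2BB^\top$, both examples satisfy $H_i\preceq3\lambda I+2\Pi_i$. On the first block, $\sum_i\Pi_i\preceq2I$ and $H\succeq\frac\lambda2I$, so $\Ei\Pi_i\preceq4\lambda H$. For symmetric $Z$ it follows that
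\[
\Ei\tr(H_iZH_iZ)\le3\lambda\tr(ZHZ)+2L\,\Ei\tr(Z\Pi_iZ)\le19\lambda\tr(ZHZ).
\]
Thus $\ell\le\Lambda\le19/s$. Since $n\le\kappa/s$, Theorem~\ref{th:serial} gives $\Tser=O(\kappa/s)$.

\section{Conclusions and future work}
On ill-conditioned quadratics, the linear speedup of \ASAGA\ does not extend to a comparison with tuned \SAGA. Corollary~\ref{cor} gives the exact order of the worst loss for the analyzed algorithm.

Our schedules are adversarial, and we do not claim that hardware produces them. The first example is explicit: one schedule serves for all step sizes, and large steps make even the first moment unbounded. The second is an extremal construction. Its dimension is doubly exponential in $M$, its serial run has a large transient, and we prove mean-square divergence on events whose probability decays with time.

Three questions remain open here. We do not know whether the factor $\sqrt n$ can be reached by Algorithm~1 in dimension polynomial in $n$. We prove no upper bound for Algorithm~2. Finally, our examples have $\Delta=1$, and we have not determined the worst slowdown for a prescribed $\Delta<1$.

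\clearpage
\appendix

\paragraph{Appendix Outline:}
\begin{itemize}
\item Appendix~\ref{app:serial} proves the step size limit and the lower bound of Theorem~\ref{th:serial}.
\item Appendix~\ref{app:upper} proves Theorem~\ref{th:upper}. Its case $\tau=0$ gives the upper bound of Theorem~\ref{th:serial}.
\item Appendix~\ref{app:A} proves Theorem~\ref{th:lower}(a).
\item Appendix~\ref{app:B} proves Lemma~\ref{lem:embed} and Theorem~\ref{th:lower}(b).
\end{itemize}
We use the operators $\cL(Z):=HZ+ZH$ and $\cH(Z):=\Ei H_iZH_i$ on symmetric matrices. Both are self-adjoint for the Frobenius inner product, and
\begin{equation}\label{eq:ops}
\langle Z,\cL Z\rangle=2\tr(ZHZ)\ge2\mu\|Z\|_F^2,\qquad 0\le\langle Z,\cH Z\rangle\le\tfrac\Lambda2\langle Z,\cL Z\rangle .
\end{equation}
The maps $\cH$ and $\cL^{-1}(Z)=\int_0^\infty e^{-rH}Ze^{-rH}\,dr$ preserve the semidefinite order.

\section{Proof of the lower bound in Theorem~\ref{th:serial}}\label{app:serial}

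\subsection{The step size limit}
Suppose that $T(\gamma)<\infty$. We show that $\gamma\Lambda\le27$. Since $\E x_t=(I-\gamma H)^tx_0$ tends to zero for every $x_0$, we have $\|I-\gamma H\|<1$.

\paragraph{Second moments.}
Start from $\alpha^0=0$ and a uniformly random coordinate vector $x_0$. Let $\cF_t$ be the history before $i_t$ is drawn, and let
\[
y_i^t:=H_ix_t-\alpha_i^t+D_i\bar\alpha^t
\]
be the direction used if $i_t=i$. The sequence $\E\|x_t\|^2$ is summable. So is $\E\|\alpha_i^t\|^2$, because $\E\|\alpha_i^{t+1}\|^2=\beta\E\|\alpha_i^t\|^2+\frac1n\E\|H_ix_t\|^2$. We can therefore define
\[
X:=\sum_{t\ge0}\E\,x_tx_t^\top\succ0,\qquad Y_i:=\sum_{t\ge0}\E\,y_i^t(y_i^t)^\top .
\]
Expand $\E\,x_{t+1}x_{t+1}^\top$ using $\Ei y_i^t=Hx_t$, and sum over $t$. This gives $\gamma\cL(X)=\E\,x_0x_0^\top+\gamma^2\Ei Y_i$, so
\begin{equation}\label{eq:XY}
\gamma\,\Ei Y_i\preceq\cL(X).
\end{equation}

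\paragraph{Removing the table.}
Let $B_i:=H_i-D_i/(n\gamma)$, a symmetric matrix. Given $\cF_t$, the means of $x_{t+1}$, $\alpha_i^{t+1}$ and $\bar\alpha^{t+1}$ are $(I-\gamma H)x_t$, $\beta\alpha_i^t+H_ix_t/n$ and $\beta\bar\alpha^t+Hx_t/n$. Hence
\[
\E[\,y_i^{t+1}-\beta y_i^t\mid\cF_t\,]=-\gamma B_iHx_t .
\]
Apply this at time $t+k$, multiply by $\beta^k$ and sum over $k\ge0$. We obtain
\begin{equation}\label{eq:filter}
\E\Big[\sum_{k\ge0}\beta^k\big(y_i^{t+k+1}-\beta y_i^{t+k}\big)\Bigm|\cF_t\Big]=-B_iRx_t,\qquad R:=\gamma H\big(\tfrac1nI+\beta\gamma H\big)^{-1}.
\end{equation}
The filter on the left has transfer function $(\zeta-\beta)/(1-\beta\zeta)$, which has modulus one on the unit circle. By Parseval's identity, it does not increase the sum of squares of a scalar sequence. Take the inner product of \eqref{eq:filter} with a fixed vector $a$, apply the conditional Jensen inequality and sum over $t$. The result is $\sum_t\E\langle a,B_iRx_t\rangle^2\le\sum_t\E\langle a,y_i^t\rangle^2$, that is, $B_iRXRB_i\preceq Y_i$.

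Put $\mathcal B(Z):=\Ei B_iZB_i$ and $\mathcal R(Z):=RZR$. The map $\mathcal T:=\gamma\cL^{-1}\mathcal B\mathcal R$ preserves the semidefinite order, and \eqref{eq:XY} now gives $\mathcal T(X)\preceq X$. Every symmetric matrix lies between $-cX$ and $cX$ for some $c$, and so do its images under all powers of $\mathcal T$. Thus no eigenvalue of $\mathcal T$ exceeds one.

The operator $\mathcal B$ is self-adjoint. So is $\cL\mathcal R^{-1}$, which is positive definite because $R\succ0$ is a function of $H$. Suppose that $Z$ maximizes $\gamma\langle Z,\mathcal BZ\rangle/\langle Z,\cL\mathcal R^{-1}Z\rangle$. Then $\mathcal R^{-1}Z$ is an eigenvector of $\mathcal T$ whose eigenvalue is the maximum. Consequently,
\begin{equation}\label{eq:B}
\gamma\langle Z,\mathcal BZ\rangle\le\langle Z,\cL\mathcal R^{-1}Z\rangle\qquad\text{for all symmetric }Z .
\end{equation}

\paragraph{Large eigenvalues of $H$.}
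Let $\Pi$ project onto the eigenspaces of $H$ with eigenvalue at least $1/(n\gamma)$. On its range, $R^{-1}=\beta I+(n\gamma H)^{-1}\preceq2I$. If $Z=\Pi Z\Pi$, then writing $Z$ in an eigenbasis of $H$ shows that the right side of \eqref{eq:B} is at most $8\tr(ZHZ)$. Moreover, $0\preceq H_i-B_i\preceq I/\gamma$ because $p_v\ge1/n$. Expanding $\tr(B_iZB_iZ)$ then gives
\[
\tr(H_iZH_iZ)\le\tr(B_iZB_iZ)+\tfrac2\gamma\tr(ZH_iZ).
\]
It follows that
\begin{equation}\label{eq:fast}
\gamma\langle Z,\cH Z\rangle\le10\tr(ZHZ)\qquad\text{whenever }Z=\Pi Z\Pi .
\end{equation}

\paragraph{Small eigenvalues of $H$.}
On all square matrices, define the seminorm $\nu(W):=(\Ei\|H_i^{1/2}WH_i^{1/2}\|_F^2)^{1/2}$. It is invariant under transposition, and $\nu(Z)^2=\langle Z,\cH Z\rangle$ for symmetric $Z$. Let $\Pi':=I-\Pi$. Since $\Pi'H_i\Pi'\preceq n\Pi'H\Pi'\preceq I/\gamma$, we have $\nu(\Pi'W)\le\gamma^{-1/2}\|WH^{1/2}\|_F$.

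Split a symmetric $Z$ as $\Pi Z\Pi+\Pi'Z+(\Pi'Z\Pi)^\top$. Use \eqref{eq:fast} on the first term and the last bound on the other two. As $\Pi$ commutes with $H$, we get
\[
\nu(Z)\le(\sqrt{10}+2)\,\gamma^{-1/2}\|ZH^{1/2}\|_F .
\]
Hence $\gamma\Lambda\le(\sqrt{10}+2)^2<27$.

\subsection{The bound on $\Tser$}
Pick $i$ and a coordinate vector $a$ supported on $S_i$. Start from $x_0=H^{-1}a$, with $\alpha_j^0=H_jx_0$ for $j\ne i$ and $\alpha_i^0=H_ix_0-na$. Then $\bar\alpha^0=0$, and the state does not change until $i$ is drawn. So $\E\|x_t\|^2\ge\beta^t\|x_0\|^2$, and $T(\gamma)\ge-1/\log\beta\ge n-1$ for every $\gamma$.

Next, start from an eigenvector of $H$ with eigenvalue $\mu$. Then $\E\|x_t\|^2\ge(1-\gamma\mu)^{2t}\|x_0\|^2$. Since $1-r\ge e^{-2r}$ on $[0,\frac12]$,
\begin{equation}\label{eq:slow}
T(\gamma)\ge\frac1{4\gamma\mu}\qquad\text{if }\gamma\mu\le\tfrac12 .
\end{equation}
If $\Lambda\ge54\mu$, this applies to all $\gamma\le27/\Lambda$ and yields $\Tser\ge\Lambda/(108\mu)$. Otherwise $\Lambda/(108\mu)<n-1\le\Tser$. \qed

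\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}
For $P\succ0$, write $\langle x,y\rangle_P:=x^\top Py$ and $q(x):=\langle x,Hx\rangle_P$.

\begin{lemma}[Convergence in a given norm]\label{lem:upper}
Let $\tau\le n/10$, and suppose that for all $x$,
\begin{equation}\label{eq:KK}
\Ei\|H_ix\|_P^2\le Kq(x),\qquad\|Hx\|_P^2\le K'q(x),\qquad q(x)\ge\tfrac\mu2\|x\|_P^2 .
\end{equation}
Suppose also that either $P=I$, or the problem is dense and reads are consistent. Then Algorithm~1 with $\gamma=1/\big(32(K+\tau\sqrt{KK'})\big)$ has $T(\gamma)\le\max\{4n,\,8/(\gamma\mu)\}$.
\end{lemma}

\begin{proof}
All norms and inner products in this proof are those of $P$. Let $g_t$ be the direction of iteration $t$. Define the virtual iterate $x_t:=x_0-\gamma\sum_{u<t}g_u$ and the read error $\delta_t:=\hat x_t-x_t$. The vectors $x_t$, $\hat x_t$ and $\hat\alpha_i^t$ are determined before $i_t$ is drawn, and the conditional mean of $g_t$ is $H\hat x_t$.

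Let $T:=\max\{4n,8/(\gamma\mu)\}$ and $w:=e^{1/T}$. For a horizon $N$, set
\[
\mathcal Q:=\sum_{t<N}w^t\,\E q(\hat x_t),\qquad\mathcal G:=\sum_{t<N}w^t\,\E\|g_t\|^2 .
\]

\emph{Read error.} We have $\delta_t=\gamma\sum_{u=(t-\tau)_+}^{t-1}G_u^tg_u$, where each $G_u^t$ is diagonal with entries in $\{0,1\}$. With consistent reads, $G_u^t\in\{0,I\}$. Under either hypothesis $\|G_u^tg_u\|\le\|g_u\|$. Since $w^\tau\le2$,
\begin{equation}\label{eq:err}
\sum_{t<N}w^t\,\E\|\delta_t\|^2\le2\gamma^2\tau^2\mathcal G .
\end{equation}

\emph{Table.} Any table satisfies $\Ei\|\alpha_i-D_i\bar\alpha\|^2\le\Ei\|\alpha_i\|^2$. Indeed, the right side exceeds the left by $\sum_v[\bar\alpha]_v^2/p_v$ if $P=I$, and by $\|\bar\alpha\|^2$ in the dense case. Therefore
\begin{equation}\label{eq:g}
\E\|g_t\|^2\le2K\,\E q(\hat x_t)+2\,\Ei\,\E\|\hat\alpha_i^t\|^2 .
\end{equation}
We now follow \citet[Lemma~2]{asaga}. If a coordinate of $\hat\alpha_i^t$ was written by iteration $u$, then $u<t$, $i_u=i$, and $i_r\ne i$ for all $u+\tau<r<t-\tau$. This condition on the indices is independent of $\hat x_u$ and has probability $\frac1n\beta^{(t-u-2\tau-1)_+}$. If a coordinate has never been written, then $i_r\ne i$ for all $r<t-\tau$. Arguing coordinatewise when $P=I$, and for the whole vector when reads are consistent, we obtain
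\begin{equation}\label{eq:table}
\E\|\hat\alpha_i^t\|^2\le\beta^{(t-\tau)_+}\|\alpha_i^0\|^2+\frac1n\sum_{u<t}\beta^{(t-u-2\tau-1)_+}\,\E\|H_i\hat x_u\|^2 .
\end{equation}
Our choice of $T$ gives $w\beta\le1-\frac1{2n}$ and $w^{2\tau+1}\le1.2$. Hence
\[
\frac1n\sum_{j\ge1}w^j\beta^{(j-2\tau-1)_+}\le\frac{1.2}n(2\tau+2n)\le3 .
\]
By \eqref{eq:g} and \eqref{eq:table}, there is a constant $C$ independent of $N$ such that
\begin{equation}\label{eq:G}
\mathcal G\le8K\mathcal Q+C .
\end{equation}

\emph{Recursion.} Taking the expectation over $i_t$ first,
\[
\E\|x_{t+1}\|^2=\E\|x_t\|^2-2\gamma\,\E q(\hat x_t)+2\gamma\,\E\langle\delta_t,H\hat x_t\rangle+\gamma^2\E\|g_t\|^2 .
\]
By \eqref{eq:KK},
\[
2\langle\delta_t,H\hat x_t\rangle\le\tfrac12q(\hat x_t)+2K'\|\delta_t\|^2,\qquad \tfrac12q(\hat x_t)\ge\tfrac\mu8\|x_t\|^2-\tfrac\mu4\|\delta_t\|^2 .
\]
Cauchy--Schwarz and \eqref{eq:KK} also give $q(x)\le K'\|x\|^2$, so $\mu\le2K'$. As $1-\gamma\mu/8\le1/w$, we find
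\[
\E\|x_{t+1}\|^2\le w^{-1}\E\|x_t\|^2-\gamma\,\E q(\hat x_t)+3\gamma K'\,\E\|\delta_t\|^2+\gamma^2\E\|g_t\|^2 .
\]
Multiply by $w^t$, sum over $t<N$ and use \eqref{eq:err}. This yields
\[
\mathcal Q\le\|x_0\|^2/\gamma+(\gamma+6\gamma^2\tau^2K')\,\mathcal G .
\]
For our step size, $8K(\gamma+6\gamma^2\tau^2K')\le\frac14+\frac{48}{1024}<\frac12$. So \eqref{eq:G} bounds $\mathcal Q$ independently of $N$, and $w^t\E\|\hat x_t\|^2$ is bounded.
\end{proof}

\paragraph{Arbitrary reads.}
For $P=I$, \eqref{eq:KK} holds with $K=L$ and $K'=\ell$, because $H_i^2\preceq LH_i$ and $H^2\preceq\ell H$. This proves the bound on $T_1(\tau)$.

\paragraph{Consistent reads.}
Let $\mathcal M(Z):=\mu Z+\cH(Z)/(2\Lambda)$. By \eqref{eq:ops}, $0\le\langle Z,\mathcal MZ\rangle\le\frac34\langle Z,\cL Z\rangle$, so $\cL^{-1}\mathcal M$ has spectral radius at most $\frac34$. The series
\[
P:=\sum_{j\ge0}(\cL^{-1}\mathcal M)^j\cL^{-1}(I)
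\]
therefore converges. Its terms are positive semidefinite and the first is definite, so $P\succ0$. From $\cL(P)=I+\mathcal M(P)$ we get
\[
2q(x)=x^\top\cL(P)x\ge\mu\|x\|_P^2+\frac1{2\Lambda}\Ei\|H_ix\|_P^2 .
\]
Together with $\|Hx\|_P^2\le\Ei\|H_ix\|_P^2$, this gives \eqref{eq:KK} with $K=K'=4\Lambda$. Lemma~\ref{lem:upper} now yields the bound on $\Tcon(\tau)$, which is $O((1+\tau)\Tser)$ by Appendix~\ref{app:serial}. \qed

\section{Proof of Theorem~\ref{th:lower}(a)}\label{app:A}
We use the problem of Section~\ref{sec:A}, started from $x_0=\one$ and a zero table.

\paragraph{The schedule.}
Let $k:=\lfloor(\tau+1)/2\rfloor$, so that $\tau/2\le k\le n/10$. Two teams of $k$ cores perform alternate rounds of $k$ iterations. The cores of round $r$ read $x$ while those of round $r-1$ run their write loops, and all of them move through the coordinates together. Call a core that has drawn $i$ \emph{positive} or \emph{negative} at $v\le m$ according to the sign of $[\sigma_i]_v$. The operations on such a coordinate occur in this order:
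\begin{itemize}
\item Algorithm 1: negative writers, all readers, positive writers.
\item Algorithm 2: negative readers, negative writers, positive readers, positive writers.
\end{itemize}
On coordinate $m+1$, all writers precede all readers. Round $r-1$ is then finished, and the cores of round $r$ complete their remaining reads in a fixed order. They see a table with no write in progress, whose stored mean in Algorithm~2 is exact.

This schedule uses only indices already drawn. Only consecutive rounds overlap, so Assumption~\ref{asm} holds with overlap $2k-1\le\tau$.

\paragraph{The recursion for the means.}
Consider the first $m$ coordinates. Let $G_i^+$ and $G_i^-$ be the diagonal projections onto the positive and negative entries of $\sigma_i$. For Algorithm~1, put $O_i:=I$ and $\theta:=0$. For Algorithm~2, put $O_i:=G_i^+$ and $\theta:=\frac12$. In both cases $O_i\one=(1-\theta)\one+\theta\sigma_i$.

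Let $X_r$ and $\alpha^r$ be the contents of memory after the writes of all rounds before $r$, with $X_{-1}:=X_0$. A core of round $r$ that draws $i$ uses the point and direction
\[
\hat x_{r,i}=X_{r-1}+O_iy_r,\qquad g_{r,i}=H_i\hat x_{r,i}-\alpha_i^r+\bar\alpha^r,
\]
where $y_0:=0$ and $y_r:=-\gamma\sum_uG_{i_u}^-g_{r-1,i_u}$, the sum running over the iterations $u$ of round $r-1$. For fixed $i$, these vectors depend only on the indices of earlier rounds.

We claim that there are scalars $\xi_r,\eta_r,A_r',B_r'$ such that
\[
\E X_{r-1}=\xi_r\one,\qquad\E y_r=\eta_r\one,\qquad\E\alpha_i^r=A_r'\one+B_r'\sigma_i .
\]
Initially $\xi_0=\xi_1=1$ and $\eta_0=A_0'=B_0'=0$. Assume the claim for $r$. Then $\E\hat x_{r,i}=c_r\one+\theta\eta_r\sigma_i$ and $H_i\E\hat x_{r,i}=A_r\one+B_r\sigma_i$, where
\begin{equation}\label{eq:AB}
c_r=\xi_r+(1-\theta)\eta_r,\qquad A_r=2\varepsilon^2c_r+\varepsilon\theta\eta_r,\qquad B_r=\varepsilon c_r+(1+\varepsilon^2)\theta\eta_r .
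\end{equation}
Since $\Ei\sigma_i=0$, we have $\E g_{r,i}=A_r\one+(B_r-B_r')\sigma_i$. Also, $\Ei G_i^-\one=\frac12\one$ and $\Ei G_i^-\sigma_i=-\frac12\one$. The table obeys
\[
\E\alpha_i^{r+1}=(1-\pi)\E\alpha_i^r+\pi H_i\E\hat x_{r,i},
\]
with $\pi=1-\beta^k$ for the overwrites of Algorithm~1 and $\pi=k/n$ for the additions of Algorithm~2. In both cases $\pi\le\frac1{10}$. The claim follows by induction, and with $h:=\gamma k$,
\begin{equation}\label{eq:rec}
\xi_{r+2}=\xi_{r+1}-hA_r,\qquad\eta_{r+1}=\tfrac h2(B_r-B_r'-A_r),\qquad B_{r+1}'=(1-\pi)B_r'+\pi B_r .
\end{equation}

\paragraph{Large steps diverge.}
Suppose that $\sup_t\E\|\hat x_t\|<\infty$. Then each $\E\hat x_{r,i}$ is bounded in $r$, and so are $c_r$ and $\theta\eta_r$. By \eqref{eq:AB} and \eqref{eq:rec}, the sequences $A_r$, $B_r$, $B_r'$, $\eta_r$ and $\xi_r$ are bounded in turn. Their generating functions, written $\tilde c:=\sum_{r\ge0}c_rz^{-r}$ and so on, converge for every real $z\ge2$. Put
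\[
b:=\frac h{z(z-1)},\qquad\omega:=\frac{z-1}{z-1+\pi}\in\big[\tfrac{10}{11},1\big].
\]
Then \eqref{eq:rec} gives $\tilde\xi=\frac z{z-1}-b\tilde A$ and $\frac{2z}h\tilde\eta=\omega\tilde B-\tilde A$. Substituting \eqref{eq:AB},
\begin{align*}
(1+2b\varepsilon^2)\,\tilde c&=\tfrac z{z-1}+(1-\theta-b\varepsilon\theta)\,\tilde\eta,\\
\tfrac{2z}h\,\tilde\eta&=(\omega-2\varepsilon)\varepsilon\,\tilde c+\theta\big(\omega(1+\varepsilon^2)-\varepsilon\big)\tilde\eta .
\end{align*}
Eliminating $\tilde c$ leaves
\begin{equation}\label{eq:root}
\Big(\frac{2z}h-F(z)\Big)\tilde\eta=\frac{(\omega-2\varepsilon)\,\varepsilon z}{(z-1)(1+2b\varepsilon^2)}>0,
\end{equation}
where
\[
F(z):=(\omega-2\varepsilon)\,\frac{\varepsilon(1-\theta-b\varepsilon\theta)}{1+2b\varepsilon^2}+\theta\big(\omega(1+\varepsilon^2)-\varepsilon\big).
\]
The function $F$ is continuous and bounded on $[2,\infty)$. If $hF(2)\ge4$, then $2z/h-F(z)$ vanishes at some $z\ge2$, which contradicts \eqref{eq:root}. We check this condition in the two cases.
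\begin{itemize}
\item For $\theta=0$, we have $hF(2)=\dfrac{(\omega-2\varepsilon)h\varepsilon}{1+h\varepsilon^2}\ge\dfrac{0.7\,h\varepsilon}{1+0.1\,h\varepsilon}$. This is at least $4$ when $h\varepsilon\ge14$.
\item For $\theta=\frac12$, the fraction in $F$ is at least $-\frac14$. So $F\ge-\frac14(\omega-2\varepsilon)+\frac12(\omega-\varepsilon)=\frac\omega4$, and $hF(2)\ge4$ when $h\ge18$.
\end{itemize}
Thus $\E\|\hat x_t\|$ is unbounded for $\gamma\ge14\sqrt s/k$ in Algorithm~1, and for $\gamma\ge18/k$ in Algorithm~2.

\paragraph{Small steps are slow.}
For the remaining step sizes, $k\gamma\mu\le14\sqrt s\,\mu\le\frac12$ by \eqref{eq:params}. The last coordinate read in round $r$ has mean $(1-k\gamma\mu)^r$. Iteration $t$ lies in a round $r\le t/k$, so $\E\|\hat x_t\|^2\ge e^{-4\gamma\mu t}$ and $T(\gamma)\ge1/(4\gamma\mu)$. With $k\ge\tau/2$ and $\mu\le2/\kappa$, we conclude that
\[
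T_1(\tau)\ge\frac k{56\sqrt s\,\mu}\ge\frac{\tau\kappa}{224\sqrt s},\qquad T_2(\tau)\ge\frac k{72\mu}\ge\frac{\tau\kappa}{288}.
\]
This proves part (a). \qed

\section{Proof of Lemma~\ref{lem:embed} and Theorem~\ref{th:lower}(b)}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:embed}}
We use the moment argument behind Khintchine's inequality. Let $\chi$ be uniform on the six-element list $(\sqrt3,-\sqrt3,0,0,0,0)$. Its odd moments vanish, and its moments of orders $2,4,6,8$ are $1,3,9,27$. The corresponding Gaussian moments are $1,3,15,105$.

To embed $\R^m$, let $\chi^1,\dots,\chi^{6^m}\in\R^m$ list the equally likely outcomes of $m$ independent copies of $\chi$. The map $x\mapsto6^{-m/2}(\langle x,\chi^v\rangle)_v$ is an isometry onto a subspace $V$.

Let $g,y\in V$ be unit vectors, and let $W:=6^m[g]_v[y]_v$ with $v$ uniform. This is a product of two linear forms in the copies of $\chi$. Moments up to order four agree with the Gaussian ones, so $\E W^2=1+2\langle g,y\rangle^2\ge1$. Each form has eighth moment at most $105$, so $\E W^4\le105$ by Cauchy--Schwarz. H\"older's inequality gives
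\[
\sum_v\big|[g]_v[y]_v\big|=\E|W|\ge\frac{(\E W^2)^{3/2}}{(\E W^4)^{1/2}}\ge\frac1{11}.
\]
For any $g\in V$, the vectors $\Pi_V\Gamma g$, with $\Gamma$ as in (ii), form a compact convex subset of $V$. Its support function is $y\mapsto\sum_v|[g]_v[y]_v|\ge\|g\|\|y\|/11$. It therefore contains the centered ball of radius $\|g\|/11$, which proves (ii).

Finally, delete the coordinates with $\chi^v=0$. They vanish on $V$, so nothing above changes, and no remaining coordinate vector lies in $V^\perp$. Each remaining coordinate has a distinct partner that takes the opposite value on every vector of $V$. So no coordinate vector lies in $V$. \qed

\subsection{Transient growth in the serial run}
We use the problem of Section~\ref{sec:B} and assume that $\gamma\ge50$.

Let $\mathcal Z$ be the space of states $z=(x,\alpha)$ with $x,\alpha_1,\dots,\alpha_{n-1}\in V$ and $\alpha_n=0$. A serial step with index $j<n$ is a linear map $\Phi_j$ of $\mathcal Z$ into itself. We write $\E'$ for expectation restricted to the event that none of the indices involved equals $n$. Each index thus contributes the sum $\frac1n\sum_{j<n}$. Define
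\[
\Psi(z):=\|x\|^2-\frac{\gamma^2}4\sum_j\|\alpha_j\|^2 .
\]

\begin{lemma}[One step of growth]\label{lem:growth}
If $z\in\mathcal Z$ and $x$ is supported on words of length at most $M$, then $\frac1n\sum_{j<n}\Psi(\Phi_jz)\ge(1+\lambda)\Psi(z)$.
\end{lemma}

\begin{proof}
Put $a:=\sum_j\|\alpha_j\|^2$ and $b:=\Ei\|H_ix\|^2$. For $j<n$ we have $H_j=2\lambda I+\Pi_j+\varepsilon(U_j+U_j^\top)$ on $V$. Also $\Pi_jU_j=U_j$, $\|U_jx\|=\|x\|$ and $\|U_j^\top x\|=\|\Pi_jx\|$. Therefore
\[
\|H_jx\|\ge\|\Pi_jH_jx\|\ge\varepsilon\|x\|-(1+2\lambda+\varepsilon)\|\Pi_jx\| .
\]
The $\Pi_j$ are mutually orthogonal, so Minkowski's inequality gives $\sqrt{nb}\ge(\varepsilon\sqrt{n-1}-1.12)\|x\|$. Since $\varepsilon\sqrt n\ge n^{1/4}\ge10$, it follows that $b\ge\frac34\lambda\|x\|^2$.

From $H_i\preceq3\lambda I+2\Pi_i$ we get $\ell\le3\lambda+2/n\le4\lambda$. Moreover,
\[
\Ei\|H_ix-\alpha_i+\bar\alpha\|^2\ge\frac b2-\Ei\|\alpha_i-\bar\alpha\|^2\ge\frac b2-\frac an .
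\]
So the average of $\|x^+\|^2$ over all $n$ indices is at least $(1-8\gamma\lambda)\|x\|^2+\gamma^2(b/2-a/n)$. The index $n$ contributes $\frac1n\|x-\gamma\bar\alpha\|^2\le\frac2n\|x\|^2+2\gamma^2a/n^2$ to this average. The new value of $a$ is nonnegative and has average at most $a+b$. Altogether,
\[
\frac1n\sum_{j<n}\Psi(\Phi_jz)\ge\Big(1+\frac3{16}\gamma^2\lambda-8\gamma\lambda-\frac2n\Big)\|x\|^2-\Big(1+\frac4n+\frac8{n^2}\Big)\frac{\gamma^2a}4 .
\]
By \eqref{eq:params} and $\gamma\ge50$, the first bracket is at least $1+\lambda$ and the second is at most $1+\lambda$.
\end{proof}

For $\delta\in V$ and $j<n$, let $\iota_j(\delta)\in\mathcal Z$ be the state with $x=-\gamma H_j\delta$, $\alpha_j=H_j\delta$ and all other entries zero. It is the change in the next state caused by a read error $\delta$ in an iteration that draws $j$.

Let $g_N(z)$ be the direction at step $N$ of the serial run from $z$. It depends on $i_0,\dots,i_N$ and is linear in $z$. Define a seminorm $Q_N$ on $\mathcal Z$ and a number $A_N\ge0$ by
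\[
Q_N(z)^2:=\E'\|g_N(z)\|^2,\qquad A_N^2:=\frac1n\sum_{j<n}Q_N\big(\iota_j(e_\emptyset)\big)^2 .
\]

\begin{lemma}[Amplification]\label{lem:amp}
There is an integer $0\le N<M$ with $\gamma A_N\ge44$.
\end{lemma}

\begin{proof}
Run the serial method from $\iota_j(e_\emptyset)$, and include $j$ among the indices in $\E'$. Since $H_je_\emptyset=2\lambda e_\emptyset+\varepsilon e_j$, the norm $r_0:=\|x_0\|$ does not depend on $j$, and $r_0\ge\varepsilon$. The initial value of $\Psi$ is $\frac34r_0^2$.

After $t$ steps, the state is supported on words of length at most $t+1$. Lemma~\ref{lem:growth} therefore applies for $t=0,\dots,M-1$ and gives
\[
\E'\|x_M\|^2\ge\E'\Psi(z_M)\ge\tfrac34\beta(1+\lambda)^Mr_0^2\ge\tfrac14(1+\lambda)^Mr_0^2 .
\]
On the other hand, $x_M=x_0-\gamma\sum_{N<M}g_N$, so $(\E'\|x_M\|^2)^{1/2}\le r_0+\gamma\sum_{N<M}A_N$. By \eqref{eq:M}, $\gamma\sum_{N<M}A_N\ge44M$.
\end{proof}

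\subsection{The two-core schedule}
Fix $N$ as in Lemma~\ref{lem:amp} and write $Q:=Q_N$. The schedule consists of blocks of $N+2$ iterations, and each block finishes before the next begins. If the index $n$ is ever drawn, the rest of the run is serial.

Consider a block that starts from $z\in\mathcal Z$. The first core performs iterations $0,\dots,N$. Let $g=g_N(z)$, and let $z^+=(x^+,\alpha^+)$ be the state after these iterations. The second core performs iteration $N+1$. It reads $x$ during the write loop of iteration $N$, and reads the table after that loop ends. At each coordinate, the scheduler places the read just before or just after the write. The second core thus reads $x^++\gamma Gg$, where $G$ is a diagonal $0/1$ matrix of the scheduler's choice. If it then draws $j<n$, the block ends in the state
\[
z'(G,j)=\Phi_jz^++\iota_j(\gamma\Pi_VGg)\in\mathcal Z,
\]
because $H_j=H_j\Pi_V$.

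The scheduler chooses $G$ to maximize
\[
\varphi(G):=\Big(\frac1n\sum_{j<n}Q\big(z'(G,j)\big)^2\Big)^{1/2}.
\]
This choice does not depend on the index that the second core will draw, so Assumption~\ref{asm} holds with $\tau=1$.

The function $\varphi$ is convex on the cube of diagonal matrices with entries in $[0,1]$. Its maximum over the $0/1$ matrices is therefore its maximum over the cube. By Lemma~\ref{lem:embed}, choose $\Gamma$ with $\Pi_V\Gamma g=\frac1{11}\|g\|e_\emptyset$, and put $G_\pm:=(I\pm\Gamma)/2$. Then
\[
z'(G_+,j)-z'(G_-,j)=\frac{\gamma\|g\|}{11}\,\iota_j(e_\emptyset).
\]
By the triangle inequality, the chosen $G$ satisfies
\[
\varphi(G)\ge\frac{\varphi(G_+)+\varphi(G_-)}2\ge\frac{\gamma A_N}{22}\|g\|\ge2\|g\| .
\]
Squaring and applying $\E'$ over the first $N+1$ indices of the block gives
\begin{equation}\label{eq:block}
\E'Q(z')^2\ge4\,Q(z)^2 .
\end{equation}

\paragraph{End of the proof.}
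Since $A_N>0$, we can start from a state $z_0=\iota_j(e_\emptyset)$ with $Q(z_0)>0$. Iterating \eqref{eq:block} and using the definition of $Q$, we get
\[
\E\|g_t\|^2\ge4^rQ(z_0)^2\qquad\text{at }t=r(N+2)+N,\quad r\ge0 .
\]
If $\E\|\hat x_t\|^2$ were bounded, then so would be $\E\|g_t\|^2$, by \eqref{eq:g} and \eqref{eq:table} with $P=I$; these two inequalities hold for every step size. Hence $T(\gamma)=\infty$ for all $\gamma\ge50$.

For $\gamma<50$ we have $\gamma\mu\le\frac12$. The serial schedule is admissible, so \eqref{eq:slow} gives $T(\gamma)\ge1/(200\mu)\ge\kappa/400$. Therefore $T_1(1)\ge\kappa/400$. \qed

\end{document}
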